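\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\TV}{D_{TV}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ST}{\mathcal{S}_T}
\newcommand{\gv}{\gamma_{\mathrm{vol}}}
\newcommand{\genc}{\gamma_{\mathrm{enc}}}

\title{Penalized Minimum-Volume Simplex Estimation:\\
An Elementary Analysis by Facet Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
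\maketitle

\begin{abstract}
We revisit the recovery of a simplex in $\mathbb{R}^K$ from $N$ independent uniform observations. Li, Guo and Zeng showed that the surrogate estimator behind their DeepMVSA method has total-variation error at most $\epsilon$, with probability at least $1-\zeta-2/N$, once $N$ exceeds a threshold $N_0(K)$ and a multiple of $\epsilon^{-2}[K^2\log(K/\epsilon)+\log(1/\zeta)]$. Their proof uses localization, a gap in the population risk, pseudo-dimension estimates and chaining. We give a short proof that needs none of these. Rounding the facet equations shows that, if the estimate is inaccurate, some set from a fixed finite list receives at most half of its expected number of observations. A binomial tail bound and a union bound finish the argument. The same proof improves $\epsilon^{-2}$ to $\epsilon^{-1}$, makes the leading constant universal, and removes the isoperimetric assumption.
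\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $X_1,\dots,X_N$ are independent and uniform on an unknown full-dimensional simplex $\ST\subset\mathbb{R}^K$. To \emph{learn} $\ST$ is to return, with failure probability at most $\zeta$, a simplex whose uniform law differs from that of $\ST$ by at most $\epsilon$ in total variation.

Najafi et al.~\cite{najafi} proved that the smallest simplex enclosing the data does this with $O(\epsilon^{-1}[K^2\log(K/\epsilon)+\log(1/\zeta)])$ observations. They also introduced a relaxation in which observations may fall outside the simplex at a cost, and obtained for it a bound with $\epsilon^{-2}$ in place of $\epsilon^{-1}$. Li, Guo and Zeng~\cite{lgz} recently proposed a scalable method, DeepMVSA, and analyzed it through a surrogate risk of a related kind. Their main result \cite[Theorem~3.1]{lgz} says that, beyond a threshold $N_0(K)$, the minimizer of this risk is $\epsilon$-accurate with probability at least $1-\zeta-2/N$ as soon as
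\begin{equation}
  \label{eq:old}
  N\;\ge\;\frac{C(K,\underline\lambda,\bar\lambda)}{\epsilon^2}
  \Bigl[K^2\log\frac K\epsilon+\log\frac1\zeta\Bigr].
\end{equation}
Here $\underline\lambda$ and $\bar\lambda$ are isoperimetric constants that limit how elongated $\ST$ may be.

The proof in \cite{lgz}, the only one we know of, shows that the empirical risk is uniformly close to its expectation over a class of well-shaped simplices. This is much more than the theorem requires. The true simplex pays no loss on the data, so it is enough to show that every simplex missing a sizeable part of $\ST$ pays a sizeable loss.

In this paper we prove that one-sided statement by counting observations in finitely many sets. This has two consequences.
\begin{enumerate}
  \item \textbf{An elementary proof.} The argument consists of one geometric lemma, one union bound, and a check that the true simplex is among the candidates. It quotes no result from \cite{lgz} or from empirical-process theory. Its one tail bound is derived in a line from Markov's inequality.
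  \item \textbf{A stronger guarantee.} For the same estimator, \eqref{eq:old} can be taken with $\epsilon^{-1}$ in place of $\epsilon^{-2}$ and with a numerical constant, whatever the shape of $\ST$ (Theorem~\ref{thm:main}). The power of $\epsilon$ then agrees with the lower bound $\Omega(K/\epsilon)$ of Saberi et al.~\cite{saberi}.
\end{enumerate}

\paragraph{Related work}
The closest argument is that of Brunel \cite[Theorem~1]{brunel}, who treats the smallest enclosing polytope by moving its vertices to a grid and taking a union bound. Vertex grids also appear in \cite{saberi}. We follow Brunel's plan, adapted to an estimator that need not enclose the data, and we round facet equations instead of vertices. Rounding the coefficients of a half-space and paying for a thin slab is a known device in the study of threshold functions \cite{servedio,ds}. Our finite list is a one-sided bracketing; see \cite{bkms} for such families for half-spaces in much greater generality. That one-sided multiplicative bounds give $1/\epsilon$ rates in noiseless problems is classical in learning theory \cite{behw}. From \cite{lgz} we keep the comparison of the minimizer with $\ST$, the bound on the log-volume reward by the missed mass, the use of slabs along the facets, and the idea of finding one observation near each vertex. What is new is the way these ideas combine for the penalized estimator.

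\paragraph{Organization}
The model is set up in Section~\ref{sec:prelim}. Section~\ref{sec:method} recalls the estimator and states the results, and Section~\ref{sec:conclusion} comments on their scope. Complete proofs are in the supplement that follows the main text, where items are numbered with the prefix S.

\section{Preliminaries}
\label{sec:prelim}

Fix $K\ge1$ and write $\mathbb{S}_K$ for the simplices of positive volume in $\mathbb{R}^K$. Each $\cS\in\mathbb{S}_K$ has the form $\{x:u_0(x)\le0,\dots,u_K(x)\le0\}$, where the \emph{facet functions} $u_k(x)=w_k^\top x+\beta_k$ are normalized by $\|w_k\|_2=1$. We denote by $\mathbb{P}_{\cS}$ the uniform law on $\cS$, and by $a(x;\cS)\in\mathbb{R}^{K+1}$ the barycentric coordinates of $x$.

\begin{definition}[Planar distance, \cite{najafi}]
  For $\cS\in\mathbb{S}_K$, put $d_{\cS}:=\max\{0,u_0,\dots,u_K\}$.
\end{definition}

\begin{assumption}[Uniform sampling]
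  \label{ass:uniform}
  The observations $X_1,\dots,X_N$ are independent with common law $P:=\mathbb{P}_{\ST}$, where $\ST\in\mathbb{S}_K$.
\end{assumption}

The true simplex has vertices $\theta_0,\dots,\theta_K$, volume $V_T$ and diameter $D_T$. The fraction of the observations that lie in a set $A$ is denoted by $P_N(A)$. Total variation is one minus the integral of the smaller of the two densities. Hence
\begin{equation}
  \label{eq:tv}
  \TV(\mathbb{P}_{\ST},\mathbb{P}_{\cS})
  =1-\frac{\Vol(\cS\cap\ST)}{V_T}
  =P(\ST\setminus\cS)
  \qquad\text{if }\Vol(\cS)\le V_T .
\end{equation}
We take $\epsilon,\zeta\in(0,1)$ throughout, since the accuracy guarantee is trivial for larger values.

\section{The Surrogate DeepMVSA Estimator}
\label{sec:method}

\subsection{Candidate class and empirical risk}

The definitions in this subsection are those of \cite{lgz}.

\paragraph{Estimation domain}
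Let $\mathcal{F}\subseteq\mathbb{S}_K$ consist of the simplices $\conv\{v,v+Q^{-1}e_1,\dots,v+Q^{-1}e_K\}$ with $v\in\mathbb{R}^K$ and $Q=LQ_0R$. Here $Q_0$ is a given invertible matrix, $L$ is unit lower triangular, and $R$ is upper triangular with positive diagonal. Only the following property of $\mathcal{F}$ is used.

\begin{assumption}[Realizability]
  \label{ass:real}
  $\ST\in\mathcal{F}$.
\end{assumption}

Let $\widehat V_N$ and $\widehat D_N$ be the volume and the diameter of $\conv\{X_1,\dots,X_N\}$. The \emph{window} $\mathcal{C}_N$ is the set of all $\cS\in\mathcal{F}$ such that
\[
  \tfrac12\widehat V_N\le\Vol(\cS)\le2\widehat V_N,
  \qquad
  \diam(\cS)\le2\widehat D_N,
\]
and every vertex of $\cS$ is within distance $2\widehat D_N$ of some observation. The \emph{window event} is
\[
  E_N:=\bigl\{\tfrac12V_T\le\widehat V_N\le V_T,\ \
  \tfrac12D_T\le\widehat D_N\le D_T\bigr\}.
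\]

\paragraph{Surrogate risk}
With $\ell_b(t):=1-e^{-bt}$, the risk is
\begin{equation}
  \label{eq:risk}
  R_N(\cS):=\gv\log\Vol(\cS)
  +\frac1N\sum_{j=1}^N\ell_b\bigl(d_{\cS}(X_j)\bigr)
  +\frac{\genc}{N}\sum_{j=1}^N\bigl\|\min\bigl(a(X_j;\cS),0\bigr)\bigr\|_2^2,
\end{equation}
and the estimator $\widehat{\cS}$ is any minimizer of $R_N$ over $\mathcal{C}_N$. The slope is $b:=(K/\epsilon)\max\{1,2/\kappa_T\}$, where $\kappa_T:=KV_T/\bigl(4(K+1)(2D_T)^{K-1}\bigr)$. Since $2^{K-1}\ge K$, this choice satisfies
\begin{equation}
  \label{eq:b}
  b\;\ge\;\frac{8K(K+1)\,D_T^{K-1}}{\epsilon\,V_T},
\end{equation}
which is all we need to know about $b$.

\subsection{Theoretical guarantees}

\begin{theorem}[Sample complexity]
  \label{thm:main}
  Let Assumptions~\ref{ass:uniform} and~\ref{ass:real} hold, let $0<\gv\le1/32$ and $\genc\ge0$, and let $N\ge N_0:=4K(4K)^K\log(4K)$. Then $\Pr(E_N)\ge1-2/N$. If in addition
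  \begin{equation}
    \label{eq:new}
    N\;\ge\;\frac{C}{\epsilon}\Bigl[K^2\log\frac K\epsilon+\log\frac1\zeta\Bigr],
    \qquad C:=2^{18},
  \end{equation}
  then, with probability at least $1-\zeta-2/N$, every minimizer $\widehat{\cS}$ of $R_N$ over $\mathcal{C}_N$ satisfies $\TV(\mathbb{P}_{\ST},\mathbb{P}_{\widehat{\cS}})\le\epsilon$.
\end{theorem}

This contains \cite[Theorem~3.1]{lgz}. That theorem makes the same two assumptions together with isoperimetricity, and it requires $\genc>0$ and $0<\gv\le1/(32\log4)$, a smaller range than ours. Our $N_0$ is within its stated order $O\bigl((4(K+1))^KK\log K\bigr)$. Finally, \eqref{eq:old} with $C(K,\underline\lambda,\bar\lambda)=2^{18}$ implies \eqref{eq:new}. We have not tried to optimize $C$.

The statistical content of the theorem is the next proposition, in which neither the window nor $N_0$ appears.

\begin{proposition}[Simplices that fit as well as the truth]
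  \label{prop:core}
  Let Assumption~\ref{ass:uniform} hold, let $0<\gv\le1/32$ and $\genc\ge0$, and suppose that
  \begin{equation}
    \label{eq:core}
    N\;\ge\;\frac{16}{\epsilon}\Bigl[8K^2\log\frac{5K}\epsilon+\log\frac1\zeta\Bigr].
  \end{equation}
  Then, with probability at least $1-\zeta$, every $\cS\in\mathbb{S}_K$ with $\Vol(\cS)\ge V_T/4$ and $R_N(\cS)\le R_N(\ST)$ satisfies $\TV(\mathbb{P}_{\ST},\mathbb{P}_{\cS})\le\epsilon$.
\end{proposition}

Both results are proved in Section~\ref{app:proofs}. In outline, a simplex that misses mass $\delta>\epsilon$ gains at most $\delta/8$ from the volume term. Rounding its facets gives a set $A$, from a fixed finite list, that has mass above $\delta/2$ and on which the loss exceeds $1/2$. The simplex can then compete with $\ST$ only if $P_N(A)\le\delta/4$, which is less than half of $P(A)$. This is unlikely to happen for any set on the list.

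\begin{remark}[Comparison with the original proof]
  The proof in \cite{lgz} has five parts:
  (i)~a dichotomy between missing mass and volume inflation;
  (ii)~a bound for the window event;
  (iii)~localization to simplices with controlled altitudes and facet angles;
  (iv)~a gap in the population risk; and
  (v)~a uniform deviation bound, which rests on pseudo-dimension estimates for two loss classes and on a quoted symmetrization-and-chaining theorem.
  Here (i) is not needed, and (ii) is shortened because one family of corners controls both volume and diameter. Parts (iii)--(v) are replaced by Lemma~\ref{lem:round} and a binomial tail bound. The enclosure term, the last one in \eqref{eq:risk}, is dropped at the outset because it is nonnegative. Bounding its fluctuations is what brings the altitudes and $\genc$ into the deviation constant of \cite{lgz}. The factor $\epsilon^{-2}$ there is the cost of estimating every risk to additive accuracy of order $\epsilon$, whereas we only need counts to be at least half of their means.
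\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The sample-complexity theorem of \cite{lgz} follows from facet rounding and a union bound. Beyond the threshold $N_0$, the surrogate estimator obeys a bound of the same order as the one known for the smallest enclosing simplex. As in \cite{lgz}, the result concerns the minimizer of \eqref{eq:risk} on noiseless data, and we make no claim about the cost of computing it or about the trained network. The threshold $N_0$ is still of size $K^{O(K)}$, but Proposition~\ref{prop:core} shows that it is needed only to calibrate the window.

\bigskip
\begin{center}
  {\Large\bfseries Supplementary material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

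\section{Proofs}
\label{app:proofs}

\subsection{A rounding lemma}

\begin{lemma}[Facet rounding]
  \label{lem:round}
  There is a nonrandom family $\mathcal{A}$ of at most $(5K/\epsilon)^{8K^2}$ subsets of $\ST$ such that, for every $\cS\in\mathbb{S}_K$, some $A\in\mathcal{A}$ satisfies
  \[
    b\,d_{\cS}>1\ \text{ on }A
    \qquad\text{and}\qquad
    P(A)\ge P(\ST\setminus\cS)-\epsilon/2 .
  \]
\end{lemma}

\begin{proof}
  Put $m:=4K(K+1)/\epsilon\ge8$. Let $\mathcal{A}$ consist of the sets
  \begin{equation}
    \label{eq:A}
    A=\bigl\{x\in\ST:\ g_k(x)>1\text{ for some }k\bigr\},
  \end{equation}
  where $g_0,\dots,g_K$ are affine functions whose values at $\theta_0,\dots,\theta_K$ are integers in $(-m-1,m]$. Such a set is determined by $(K+1)^2\le4K^2$ integers, each with at most $3m\le(5K/\epsilon)^2$ possible values. This gives the bound on $|\mathcal{A}|$.

  \emph{Rounding.} Let $\cS$ have facet functions $u_k$. Set $M_k:=\max_{\ST}|u_k|$ and $f_k:=mu_k/M_k$, so that $\max_{\ST}|f_k|=m$. The simplex $\ST$ fits in a rectangular box with side $2M_k$ in the direction $w_k$ and all other sides $D_T$. Thus $V_T\le2M_kD_T^{K-1}$, and \eqref{eq:b} gives $m/M_k\le b$. In particular $f_k\le b\,d_{\cS}$.

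  Let $g_k$ be the affine function with $g_k(\theta_i)=\lfloor f_k(\theta_i)\rfloor$ for all $i$, and define $A\in\mathcal{A}$ by \eqref{eq:A}. The inequalities $g_k\le f_k\le g_k+1$ hold at the vertices, hence on all of $\ST$. The first one gives $b\,d_{\cS}>1$ on $A$. A point outside $\cS$ has $f_k>0$ for some $k$, so the second one gives
  \[
    \ST\setminus\cS\;\subseteq\;A\,\cup\,\bigcup_{k=0}^K\{0<f_k\le2\}.
  \]
  Since $(K+1)\cdot2K/m=\epsilon/2$, it remains to show that $P(0<f_k\le2)\le2K/m$.

  \emph{The slabs.} Choose a vertex $\theta$ of $\ST$ with $f_k(\theta)=\pm m$, and let $s:=2/m$. The contraction $H(x):=(1-s)x+s\theta$ maps $\ST$ into itself, and $f_k\circ H=(1-s)f_k\pm2$. With the plus sign, $H$ maps $\{f_k>0\}$ into $\{f_k>2\}$. With the minus sign, it maps $\{f_k\le2\}$ into $\{f_k\le0\}$. In either case $\ST\cap\{0<f_k\le2\}=U\setminus U'$ for sets with $H(U)\subseteq U'\subseteq U\subseteq\ST$. As $H$ multiplies volumes by $(1-s)^K$,
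  \[
    P(U\setminus U')\le\bigl(1-(1-s)^K\bigr)P(U)\le Ks=2K/m .
    \qedhere
  \]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

For a set $A$ with $P(A)=p$, the count $Z:=NP_N(A)$ is binomial, and Markov's inequality gives
\[
  \Pr(Z\le Np/2)\le2^{Np/2}\,\mathbb{E}\,2^{-Z}
  =2^{Np/2}(1-p/2)^N\le(2/e)^{Np/2}\le e^{-Np/8}.
\]
By \eqref{eq:core}, $|\mathcal{A}|\,e^{-N\epsilon/16}\le\zeta$. So, with probability at least $1-\zeta$,
\begin{equation}
  \label{eq:counts}
  P_N(A)>\tfrac12P(A)
  \qquad\text{for all }A\in\mathcal{A}\text{ with }P(A)\ge\epsilon/2 .
\end{equation}

Assume \eqref{eq:counts}, and let $\cS$ satisfy $V:=\Vol(\cS)\ge V_T/4$ and $R_N(\cS)\le R_N(\ST)$. Put $\delta:=P(\ST\setminus\cS)$, and note that $V_T-V\le\delta V_T$. Both sums in \eqref{eq:risk} are nonnegative and vanish at $\ST$. Therefore
\begin{equation}
  \label{eq:basic}
  0\;\le\;\frac1N\sum_{j=1}^N\ell_b\bigl(d_{\cS}(X_j)\bigr)
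  \;\le\;\gv\log\frac{V_T}{V}
  \;\le\;\gv\,\frac{V_T-V}{V}
  \;\le\;4\gv\,\delta\;\le\;\frac\delta8 .
\end{equation}
In particular $V\le V_T$, so $\TV(\mathbb{P}_{\ST},\mathbb{P}_{\cS})=\delta$ by \eqref{eq:tv}.

Suppose that $\delta>\epsilon$, and take $A$ from Lemma~\ref{lem:round}. Then $P(A)\ge\delta-\epsilon/2>\delta/2>\epsilon/2$, and $\ell_b(d_{\cS})>1-e^{-1}>1/2$ on $A$. By \eqref{eq:counts},
\[
  \frac1N\sum_{j=1}^N\ell_b\bigl(d_{\cS}(X_j)\bigr)
  \;\ge\;\frac{P_N(A)}2\;>\;\frac{P(A)}4\;>\;\frac\delta8,
\]
which contradicts \eqref{eq:basic}. Hence $\delta\le\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[The window event]
  \label{lem:window}
  If $N\ge N_0$, then $\Pr(E_N)\ge1-1/N$.
\end{lemma}

\begin{proof}
  The upper bounds in $E_N$ hold because the observations lie in $\ST$. Put $\eta:=1/(4K)$ and $q:=\eta^{-K}$, so that $N_0=4q\log q$. Each of the $K+1$ corners $(1-\eta)\theta_i+\eta\ST$ has $P$-measure $1/q$. Since $te^{-t/q}$ decreases for $t\ge q$, the probability that some corner contains no observation is at most
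  \[
    (K+1)e^{-N/q}\le\frac{K+1}{N}\,N_0e^{-N_0/q}
    =\frac{4(K+1)\log q}{Nq^3}\le\frac1N ;
  \]
  in the last step, each of $4$, $K+1$ and $\log q$ is at most $q$.

  Otherwise there are observations $x_i=(1-\eta)\theta_i+\eta y_i$ with $y_i\in\ST$, for $i=0,\dots,K$. If $\theta_i\theta_l$ is a longest edge of $\ST$, then
  \[
    \widehat D_N\ge\|x_i-x_l\|_2\ge(1-\eta)D_T-\eta D_T\ge D_T/2 .
  \]
  Let $B$ be the linear part of the affine map $\theta_i\mapsto y_i$. This map and all its iterates send $\ST$ into itself, so the powers of $B$ are bounded and its complex eigenvalues have modulus at most $1$. The affine map $\theta_i\mapsto x_i$ has linear part $(1-\eta)I+\eta B$, whose eigenvalues therefore have modulus at least $1-2\eta$. Taking the determinant,
  \[
    \widehat V_N\ge\Vol\bigl(\conv\{x_0,\dots,x_K\}\bigr)
    \ge(1-2\eta)^KV_T\ge(1-2K\eta)V_T=V_T/2 .
    \qedhere
  \]
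\end{proof}

\paragraph{Conclusion}
On $E_N$ we have $\frac12\widehat V_N\le V_T\le2\widehat V_N$, and any two points of $\ST$ are within distance $D_T\le2\widehat D_N$. Together with Assumption~\ref{ass:real}, this gives $\ST\in\mathcal{C}_N$. Every minimizer $\widehat{\cS}$ therefore has $R_N(\widehat{\cS})\le R_N(\ST)$ and $\Vol(\widehat{\cS})\ge\widehat V_N/2\ge V_T/4$. Lemma~\ref{lem:window} and Proposition~\ref{prop:core} now give the theorem, provided that \eqref{eq:core} holds.

To check \eqref{eq:core}, let $\Lambda$ be the bracket in \eqref{eq:new}. If $K/\epsilon\ge2$, then $5K/\epsilon\le(K/\epsilon)^4$, so the right side of \eqref{eq:core} is at most $512\Lambda/\epsilon\le N$. In the remaining case $K=1$ and $\epsilon>1/2$, and it is at most $256\log10+32\Lambda\le590+32N/C$. We may assume $1-\zeta>2/N$, as otherwise the accuracy claim is empty. Then $N\ge C\log(1/\zeta)\ge C(1-\zeta)>2C/N$. Hence $N>700$, and $590+32N/C\le N$.\qed

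\end{document}
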